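# Bias Detection via the Union Bound Is Optimal for Every Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Subgroup Distribution Distance (MSDD) of Němeček et al. compares two populations inside every intersectional subgroup, in a distance $\Delta$ of the auditor's choice, and reports the largest value. The obvious way to detect a large MSDD is to run a two-sample test in each of the $M$ subgroups, with a Bonferroni correction. The subgroups overlap heavily, and a detector need not say which one is biased, so one might expect to do much better.

We show that in the worst case one cannot, whatever $\Delta$ is. Up to absolute constants, detecting bias in subgroups of mass at least $\gamma$ takes $1/\gamma$ times as many samples as a single two-sample test at significance level $1/M$. For independent uniform attributes, small subgroups and a known pooled population, we prove a version that loses no constant factor in the sample size. As applications, we determine the sample complexity of detecting MSDD for the Maximum Subgroup Discrepancy, Maximum Mean Discrepancy, Total Variation and Wasserstein-1 distances.

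## 1 Introduction

An audit of a dataset or an AI system often compares two populations, such as training data and census data, or the outputs of two models. Agreement on the whole can hide disagreement on an intersection of protected groups. The comparison therefore has to be made in all such subgroups, and the auditor needs to know how much data this takes.

Němeček et al. [16] formalize the task by the MSDD, which can be built from any distance $\Delta$ between distributions. Its cost has two sources: (1) the number of subgroups, and (2) the sample complexity of $\Delta$. They address the second by proposing a sample-efficient distance, the Maximum Subgroup Discrepancy (MSD). We ask how the two sources combine:

> *Is there any distance $\Delta$ for which examining the subgroups jointly takes fewer samples than testing them one by one and applying a union bound?*

There is reason to expect so. Suppose that the subgroups are all unions of the $p$ values of one categorical attribute, and that the outcome is binary. The union bound then asks for order $p$ samples, whereas $O(p^{2/3})$ suffice (Section 3.4).

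In this paper, we **(i)** prove that for intersectional subgroups the answer is no, up to absolute constants, in the worst case over populations. The only assumption on the distance is $\Delta(P,P)=0$. In particular, naming a biased subgroup costs no more than detecting that there is one. We **(ii)** prove a sharp version for independent uniform attributes and a known pooled population. Finally, we **(iii)** derive matching upper and lower bounds for four common distances (Table 1). The main step is a reduction that turns any audit with *constant* false-alarm probability into a two-sample test whose false-alarm probability is *exponentially small* in the number of attributes.

### 1.1 Problem description

An individual is a pair $(a,y)$. Here $a\in\mathcal A=\{0,1\}^p$ lists the protected attributes, and the outcome $y$ lies in an arbitrary measurable space $\mathcal Y$. Fix $1\le k\le p$. A *subgroup* is a subset of $\mathcal A$ obtained by fixing at most $k$ attributes; the setting of [16] is $k=p$. The number of subgroups is
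$$M=\sum_{i\le k}\binom pi2^i,\qquad\text{and we put}\qquad \ell=\log(3M)\asymp k\log(2p/k).$$

For a distribution $\mu$ on $\mathcal A\times\mathcal Y$, let $\mu(S)$ be the probability that $a\in S$, and let $\mu_S$ be the law of $y$ given $a\in S$. Let $\Delta$ be any nonnegative function of two distributions on $\mathcal Y$ with $\Delta(P,P)=0$. Define
$$\mathrm{MSDD}_\Delta(\mu,\nu)=\max\{\Delta(\mu_S,\nu_S):\ S\text{ a subgroup with }\mu(S),\nu(S)\ge\gamma\}.$$
We have added the floor $\gamma>0$ to the definition in [16], since no finite sample sees arbitrarily rare subgroups. Fix $\varepsilon>0$ such that some pair has $\Delta(P,Q)\ge\varepsilon$.

We use Poisson sampling. By *$n$ samples from $(P,Q)$*, for real $n>0$, we mean $\mathrm{Poi}(n)$ draws from each distribution, all independent. Equivalently, we observe $\mathrm{Poi}(2n)$ independent points $(y,s)$, where the label $s$ is a uniform sign, and $y\sim P$ if $s=1$ and $y\sim Q$ otherwise. A *rule* is a measurable function of the unordered sample with values in $[0,1]$, read as a rejection probability.

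- A *test* with level $\alpha$ and power $\beta$ is a rule that rejects with probability at most $\alpha$ whenever $P=Q$, and at least $\beta$ whenever $\Delta(P,Q)\ge\varepsilon$. Let $n_\Delta(\varepsilon,\alpha)$ be the infimal number of samples for level $\alpha$ and power $2/3$.
- An *audit* is defined in the same way for the hypotheses $\mu=\nu$ and $\mathrm{MSDD}_\Delta(\mu,\nu)\ge\varepsilon$. Let $N_\Delta$ be the infimal number of samples for level $1/3$ and power $2/3$.

Either quantity may be infinite.

Section 2 reviews earlier work. Section 3 proves the main theorem, Section 4 gives its sharp version, and Section 5 derives the rates. Section 6 concludes.

## 2 Background and Related work

**Table 1.** Sample complexity of detecting MSDD (Theorem 5.1). When all intersections are audited, $\ell\asymp p$.

| Distance $\Delta$ | Order of $\gamma N_\Delta$ |
|---|---|
| MSD on $d$ binary features | $(d+\ell)/\varepsilon^2$ |
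| MMD with a bounded kernel | $\ell/\varepsilon^2$ |
| Total Variation on $K$ points | $K^{2/3}\ell^{1/3}/\varepsilon^{4/3}+(\sqrt{K\ell}+\ell)/\varepsilon^2$ |
| Wasserstein-1 on $[0,1]^d$, $d$ fixed | $\ell^{1/3}/\varepsilon^{2d/3}+\ell/\varepsilon^2$ |

### 2.1 Testing Distances on Measure Spaces

Two-sample testing has been studied one distance at a time. See [3, 6] for Total Variation (TV), [9] for Maximum Mean Discrepancy (MMD), and [7] for Wasserstein-1 ($W_1$). Diakonikolas et al. [5, Theorem 1.2] showed that testing in TV on $K$ points, with both error probabilities at most $e^{-\ell}$, takes
$$\Theta\big(K^{2/3}\ell^{1/3}\varepsilon^{-4/3}+(\sqrt{K\ell}+\ell)\varepsilon^{-2}\big)\tag{1}$$
samples. They cite the Bonferroni correction as a motivation for studying such small errors. Our theorem supplies a converse: a test at a small significance level can be extracted from *every* audit.

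### 2.2 Subgroup and Intersectional Fairness

Auditing rich families of subgroups goes back to Kearns et al. [10], and [17] relates their criterion to MSD. Simultaneous inference over subgroups is developed in [4]. Methods that search for a subgroup on which two outcome distributions differ appear in [13, 21].

The closest lower bounds that we know each concern a particular distance or noise model. Monteiro Paes et al. [14] treat a binary outcome on disjoint groups. Kim [11] proves that a maximum of MMD statistics is minimax optimal for comparing many separately sampled populations. Addario-Berry et al. [1] treat overlapping sets, for a mean shift in Gaussian noise. We know of no earlier lower bound that applies to an arbitrary distance, and of no earlier determination of the TV or $W_1$ rates for MSDD.

### 2.3 Second Moments and Hypercontractivity

When $k=p$, our hard instance is a bipartite labelled block model. For a fixed pair $(P,Q)$, such models are analyzed by the second moment method [12, 15], and the case of a binary outcome is essentially that calculation. An arbitrary $\Delta$ offers no likelihood ratio to compute with, so we build a substitute from the audit itself.

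To bound its second moment, we use Bonami's inequality [2; 18, Chapter 9]. For $f:\{\pm1\}^m\to\mathbb R$ with Fourier coefficients $\hat f(I)$, and $0\le\rho\le1$, it states that $\sum_I\rho^{|I|}\hat f(I)^2\le\|f\|_{1+\rho}^2$. If $0\le f\le1/\delta$ and $\mathbb Ef=1$, then $\mathbb Ef^{1+\rho}\le\delta^{-\rho}$, and hence
$$\sum_I\rho^{|I|}\hat f(I)^2\le\delta^{-2\rho/(1+\rho)}.\tag{2}$$
Applying hypercontractivity to an arbitrary bounded density is a familiar step in communication lower bounds, as in [8].

## 3 Optimality of the Union Bound

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for all $\mathcal Y,\Delta,\varepsilon,p,k$ as above and all $0<\gamma\le1/4$,*
$$\frac c\gamma\,n_\Delta\Big(\varepsilon,\frac1{3M}\Big)\ \le\ N_\Delta\ \le\ \frac C\gamma\,n_\Delta\Big(\varepsilon,\frac1{3M}\Big).$$
*The lower bound holds even if $\mu$ and $\nu$ are promised to share a suitable known distribution of attributes.*

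In words, an optimal audit takes an optimal two-sample test and runs it in every subgroup at the Bonferroni level.

### 3.1 The Upper Bound

We start with two standard facts.

**Lemma 3.2.** *Suppose that a test has $n$ samples, level $\alpha\le1/3$ and power $\beta\ge2/3$.*

*(a) For odd $r$, there is a test with $rn$ samples, level $\alpha^{r/20}$ and power $1-3^{-r/20}$. The same holds for audits.*

*(b) There is a rule for $\mathrm{Poi}(n_+)$ draws from $P$ and $\mathrm{Poi}(n_-)$ draws from $Q$, with $n_\pm$ unknown, that always has level $\alpha$ and has power $\beta-1/20$ if $n_\pm\ge250n$.*

*Proof.* (a) Take the majority of $r$ independent runs. If each errs with probability at most $x\le1/3$, the majority errs with probability at most $(4x(1-x))^{r/2}\le x^{r/20}$.

(b) Generate two independent $\mathrm{Poi}(n)$ numbers, and run the test on that many randomly chosen draws from $P$ and from $Q$. If there are too few draws, accept. This can only lower the rejection probability.

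The test's sample is empty with probability $e^{-2n}$, so $\beta-\alpha\ge1/3$ forces $n>1/5$. If $n_\pm\ge250n$, Chebyshev's inequality bounds the probability of a shortage by $2\cdot251n/(249n)^2<1/20$. ∎

The same device converts between Poisson and fixed sample sizes at the cost of a constant factor.

*Proof of the upper bound in Theorem 3.1.* Take a test with $n$ samples, level $1/(3M)$ and power $2/3$. Raise its power to $8/9$ by Lemma 3.2(a) with $r=41$.

Given $N=250\cdot41n/\gamma$ samples from $(\mu,\nu)$, the outcomes in a subgroup $S$ are $\mathrm{Poi}(N\mu(S))$ draws from $\mu_S$ and $\mathrm{Poi}(N\nu(S))$ draws from $\nu_S$. Flag $S$ if the rule of Lemma 3.2(b) rejects them, and reject if any subgroup is flagged.

With probability at least $2/3$, no subgroup with $\mu_S=\nu_S$ is flagged. Each subgroup that witnesses $\mathrm{MSDD}_\Delta\ge\varepsilon$ is flagged with probability at least $8/9-1/20>2/3$. ∎

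### 3.2 An Audit As a Single Test

We now hide a two-sample problem inside a population. Let $\pi$ be a distribution on a finite attribute space, and let $g$ be a random function on that space, of one of two types.

- *Sign type:* $g$ takes values in $\{-1,1\}$. We put $w=1$.
- *Indicator type:* $g$ takes values in $\{0,1\}$, and $\pi(g=1)$ always equals a fixed $w\in(0,1)$.

Given $P,Q$ and $R=(P+Q)/2$, define $\mu_g$ and $\nu_g$ as follows. Under both, $a\sim\pi$. Given $a$, the laws of $y$ under $\mu_g$ and $\nu_g$ are
$$(P,Q)\ \text{ if }g(a)=1,\qquad(R,R)\ \text{ if }g(a)=0,\qquad(Q,P)\ \text{ if }g(a)=-1.$$
For an independent copy $g'$ of $g$, let
$$\rho=\frac1w\,\mathbb E_{a\sim\pi}[g(a)g'(a)],\qquad\Lambda(\delta)=\mathbb E_{g,g'}\,\delta^{-2|\rho|/(1+|\rho|)}.$$
Note that $\Lambda$ does not involve $\mathcal Y$ or $\Delta$, and that $\Lambda(\delta)\le1/\delta$.

**Lemma 3.3.** *Fix $R$ and $\delta\in(0,1)$. Let $\psi$ be a rule on $N$ samples that rejects the pair $(\pi\times R,\pi\times R)$ with probability at most $\alpha$. There is a test $\varphi$ with $wN$ samples and level $\delta$ such that, whenever $(P+Q)/2=R$,*
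$$\mathbb E_{P,Q}\,\varphi\ \ge\ \mathbb E_g\,\mathbb E_{\mu_g,\nu_g}\,\psi-\sqrt{\alpha\Lambda(\delta)}.$$
*For the sign type, the construction of $\varphi$ from $\psi$ does not depend on $R$.*

*Proof.* **The test.** Let $D=(y_t,s_t)_{t\le m}$ be the given sample, written $(\mathbf y,\mathbf s)$. Draw $g$. For each $t$, draw $a_t$ independently from $\pi$ conditioned on $g\ne0$, and form the labelled individual $(a_t,y_t,s_tg(a_t))$.

For the indicator type, add $\mathrm{Poi}(2(1-w)N)$ further individuals. Each has attributes drawn from $\pi$ conditioned on $g=0$, an independent outcome from $R$, and an independent uniform label. This is the only use of $R$.

Call the resulting sample $X$, and put $T(D)=\mathbb E[\psi(X)\mid D]$. If $D$ consists of $wN$ samples from $(P,Q)$, then, given $g$, $X$ consists of $N$ samples from $(\mu_g,\nu_g)$. Hence
$$\mathbb E_{P,Q}T=\mathbb E_g\mathbb E_{\mu_g,\nu_g}\psi.\tag{3}$$

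For each $\mathbf y$, let $\tau(\mathbf y)$ be the $\lceil\delta2^m\rceil$-th largest of the $2^m$ numbers $T(\mathbf y,\mathbf s)$. Set $\varphi=1$ where $T>\tau$ and $\varphi=0$ where $T<\tau$. Where $T=\tau$, choose the constant in $[0,1]$ that makes the average of $\varphi(\mathbf y,\cdot)$ exactly $\delta$. If the two distributions are equal, the labels are uniform and independent of $\mathbf y$. Thus $\varphi$ has level $\delta$.

**Its power.** Put $f=\varphi/\delta$. Pointwise, $T\le\varphi+\tau$. Moreover, $f(\mathbf y,\cdot)$ has mean one and vanishes where $T<\tau$, so $\tau(\mathbf y)$ is at most the average of $fT$ over uniform labels. The law of $\mathbf y$ is the same under $(P,Q)$ and $(R,R)$. Therefore
$$\mathbb E_{P,Q}T\le\mathbb E_{P,Q}\varphi+\mathbb E_{R,R}[fT].\tag{4}$$

For the rest of the proof, let $D$ come from $(R,R)$. Then $X$ is a sample from $(\pi\times R,\pi\times R)$ and is independent of $g$. We can recover $D=D_g(X)$ by keeping the individuals with $g(a)\ne0$, multiplying their labels by $g(a)$, and forgetting their attributes. With $L(X)=\mathbb E_gf(D_g(X))$, the Cauchy–Schwarz inequality gives
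$$\mathbb E_{R,R}[fT]=\mathbb E[\psi(X)L(X)]\le\sqrt{\alpha\,\mathbb EL^2}.\tag{5}$$

**The second moment.** Write $f_{\mathbf y}=f(\mathbf y,\cdot)$. We claim that, for fixed $g$ and $g'$,
$$\mathbb E_X[f(D_g)f(D_{g'})]\le\mathbb E_{\mathbf y}\sum_I|\rho|^{|I|}\hat f_{\mathbf y}(I)^2.\tag{6}$$

For the sign type, $D_g$ and $D_{g'}$ have the same outcomes $\mathbf y$. The two labels of an individual are uniform signs with correlation $\rho$, independently across individuals and independently of $\mathbf y$. The left side is therefore $\mathbb E_{\mathbf y}\sum_I\rho^{|I|}\hat f_{\mathbf y}(I)^2$.

For the indicator type, let $Z$ be the common part of $D_g$ and $D_{g'}$, which comes from the individuals with $g=g'=1$. The two remainders are Poisson samples with the same law, independent of each other and of $Z$. So the left side equals $\mathbb E\big[(\mathbb E[f(D_g)\mid Z])^2\big]$.

Write $D_g=(\mathbf y,\mathbf s)$, and let $H$ be the set of its indices that belong to $Z$. Given $D_g$, each index lies in $H$ independently with probability $\rho$. The triple $(\mathbf y,H,\mathbf s_H)$ determines $Z$, so Jensen's inequality gives the upper bound
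$$\mathbb E\big[(\mathbb E[f(D_g)\mid\mathbf y,H,\mathbf s_H])^2\big]=\mathbb E\sum_{I\subseteq H}\hat f_{\mathbf y}(I)^2=\mathbb E_{\mathbf y}\sum_I\rho^{|I|}\hat f_{\mathbf y}(I)^2.$$

This proves (6). Applying (2) and averaging over $g,g'$ gives $\mathbb EL^2\le\Lambda(\delta)$. The lemma now follows from (3)–(5). ∎

### 3.3 The Lower Bound

It remains to find many large subgroups whose sign patterns are nearly orthogonal.

**Lemma 3.4.** *For all $1\le k\le p$ there are a distribution $\pi$ on $\{0,1\}^p$ and a random pair $(S,g)$, with $S$ a subgroup and $g$ of sign type, such that:*

1. *$\pi(S)\ge1/4$, the all-ones vector is not in $S$, and $g=1$ on $S$;*
2. *$\Lambda(\delta)\le3$ for some $\delta\le\min(1/3,M^{-c})$, where $c>0$ is absolute.*

*Proof.* We always have $\Lambda(1/3)\le3$. So for item 2 it suffices to find $\delta_0$ with $\Lambda(\delta_0)\le2$ and $\min(\delta_0,1/3)\le M^{-c}$.

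Suppose that $k=1$ or $p\le3$. Take $\pi$ uniform, choose a uniform coordinate $j$, and put $S=\{a_j=0\}$ and $g=1-2a_j$. Then $\rho$ is $1$ with probability $1/p$ and $0$ otherwise, so $\Lambda(1/p)\le2$. This suffices, as $M\le\max(2p+1,27)$.

Otherwise, put $m=\min(\lfloor k/2\rfloor,\lfloor p/4\rfloor)$ and $q=\lfloor p/(4m)\rfloor$. Index $4mq$ of the attributes by
$$(u,b,j,\sigma)\in\{1,2\}\times[m]\times[q]\times\{\pm1\},$$
and set the others to zero. To sample from $\pi$, draw independent uniform $B_u\in[m]$ and $Z_u\in\{\pm1\}^q$ for $u=1,2$. Let $a_{u,b,j,\sigma}=1$ exactly when $b=B_u$ and $Z_{u,j}=-\sigma$. The vector $a$ determines all $B_u$ and $Z_u$.

For each $(u,b)$, choose $(j_{ub},\sigma_{ub})$ independently and uniformly. Let $S$ be given by the $2m\le k$ conditions $a_{u,b,j_{ub},\sigma_{ub}}=0$. On the support of $\pi$, define
$$h_u(a)=\sigma_{ub}Z_{u,j_{ub}}\ \text{ with }b=B_u,\qquad g=h_1h_2,$$
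and put $g=1$ elsewhere. On the support, $a\in S$ exactly when $h_1=h_2=1$. This proves item 1.

By independence, $\rho=\rho_1\rho_2$, where
$$\rho_u=\mathbb E_\pi[h_uh_u']=\frac1m\sum_b\xi_{ub},\qquad\xi_{ub}=\sigma_{ub}\sigma'_{ub}\mathbf 1\{j_{ub}=j'_{ub}\}.$$
The $\xi_{ub}$ are independent. With $\kappa=\log(eq)\ge1$, we have for all real $x$
$$\mathbb Ee^{x\xi_{ub}}=1+\frac{\cosh x-1}q\le e^{2x^2/\kappa}.$$
For $|x|\ge\kappa$, this holds because the left side is at most $e^{|x|}$. For $|x|\le\kappa$, it follows from $\cosh x-1\le x^2(\cosh\kappa-1)/\kappa^2\le eqx^2/(2\kappa^2)$.

Hence $\mathbb Ee^{x\rho_u}\le e^{2x^2/(m\kappa)}$. Take $t=m\kappa/16$ and an independent standard Gaussian $G$. Then
$$\mathbb Ee^{t\rho_u^2}=\mathbb Ee^{\sqrt{2t}\,G\rho_u}\le\mathbb Ee^{G^2/4}=\sqrt2.$$
Since $2|\rho|\le\rho_1^2+\rho_2^2$, we obtain $\Lambda(e^{-t})\le2$. Finally, $k\le7m$ and $p/k\le4q$, so $\log M\le k\log(2ep/k)\le28m\kappa$. Thus $\delta_0=e^{-t}$ works. ∎

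*Proof of the lower bound in Theorem 3.1.* Take an audit with $N$ samples, level $1/3$ and power $2/3$. By Lemma 3.2(a), there is one with $N'=101N$ samples, level $0.01$ and power $0.99$.

Fix an individual $x_*$ whose attributes are all ones. Define a rule $\psi$ on $4\gamma N'$ samples as follows: add $\mathrm{Poi}((1-4\gamma)N')$ copies of $x_*$ independently to each side, and run the audit. On a pair $(\mu,\nu)$, the rule $\psi$ behaves as the audit does on
$$\big(4\gamma\mu+(1-4\gamma)\delta_{x_*},\ \ 4\gamma\nu+(1-4\gamma)\delta_{x_*}\big).\tag{7}$$
In particular, it rejects each pair $(\pi\times R,\pi\times R)$ with probability at most $0.01$.

Take $\pi,S,g,\delta$ from Lemma 3.4, and let $\Delta(P,Q)\ge\varepsilon$. For $(\mu,\nu)=(\mu_g,\nu_g)$, the subgroup $S$ has mass at least $\gamma$ under both distributions in (7), and its conditional laws are exactly $P$ and $Q$. So $\psi$ rejects with probability at least $0.99$.

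Lemma 3.3 now gives a single test, valid for all $R$, with $4\gamma N'$ samples, level $\delta$ and power $0.99-\sqrt{0.03}>2/3$. Since $\delta^{1+1/c}\le1/(3M)$, Lemma 3.2(a) with an absolute $r$ yields $n_\Delta(\varepsilon,1/(3M))=O(\gamma N)$. All the distributions on which the audit was run have the same law of attributes. ∎

### 3.4 Limits of the Equivalence

*Intersections matter.* Let $a$ be the one-hot encoding of a single attribute with $p$ values, distributed identically under $\mu$ and $\nu$. Take $k=p$, $\mathcal Y=\{0,1\}$ and $\Delta=\mathrm{TV}$. All $2^p$ unions of values are subgroups. Yet $\mathrm{MSDD}_\Delta\ge\varepsilon$ implies $\mathrm{TV}(\mu,\nu)\ge\gamma\varepsilon$ on $2p$ points, so by (1), $O(p^{2/3})$ samples suffice for fixed $\gamma$ and $\varepsilon$. In contrast, for $k=p\ge4$ the distribution in Lemma 3.4 encodes just *two* independent categorical attributes, and it forces $\Omega(p)$ samples.

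*Having two samples matters.* Suppose that the reference outcome is known to be Bernoulli$(1/100)$ in every subgroup. A subgroup of mass $1/4$ with rate at least $1/2$ raises the overall rate to at least $1/8$, which $O(1)$ samples detect. A one-sample test of $1/100$ against $1/2$ at level $3^{-p}$ needs $\Omega(p)$ samples. So the one-sample analogue of Theorem 3.1 is false.

## 4 Independent Attributes

Theorem 3.1 uses a specially chosen population and loses constants. We now give a setting in which neither is needed.

In this section, the attributes are uniform on $[v]^p$ under both $\mu$ and $\nu$, where $v\ge2$. Subgroups fix at most $k\le p/2$ attributes, so $M=\sum_{i\le k}\binom piv^i$, and we take $\gamma=v^{-k}$. The pooled population is known: an audit may depend on $(\mu+\nu)/2$, and a test may depend on $(P+Q)/2$. This models a known population that has been split in two by an unknown procedure.

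Let $\beta_{\rm all}(N,\alpha)$ and $\beta_{\rm one}(n,\alpha)$ be the supremal powers of such audits and tests, with the given number of samples and level.

**Theorem 4.1.** *There is an absolute $c_0>0$ such that, if $\gamma\log M\le c_0$, then for all $\mathcal Y,\Delta,\varepsilon,N$ and $\alpha\in(0,1)$,*
$$\beta_{\rm one}(\gamma N,\alpha/M)\ \le\ \beta_{\rm all}(N,\alpha)\ \le\ \beta_{\rm one}(\gamma N,1/M)+2\sqrt\alpha.$$

The sample sizes on the two sides are identical. Moreover, the level is divided by the full count $M$: the overlaps do not produce a smaller effective number of subgroups. For binary attributes and large $p$, the hypothesis holds once $k\ge2\log_2\log p$.

*Proof.* For the first inequality, thin the sample in each subgroup to $\gamma N$ samples, and apply a test of level $\alpha/M$. The pooled law in each subgroup is known because $\mu(S)=\nu(S)$.

For the second, let $\pi$ be uniform. Let $g$ be the indicator of a subgroup $S$ chosen uniformly among the $M_k=\binom pkv^k$ subgroups that fix exactly $k$ attributes. Then $(\mu_g+\nu_g)/2=\pi\times R$, and the conditional laws on $S$ are $P$ and $Q$. For each $R$, apply Lemma 3.3 with $\delta=1/M$ to the rule that the audit uses for the population $\pi\times R$. The theorem follows if $\Lambda(1/M)\le4$.

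It suffices to show that $\Lambda(1/M)\le3+o(1)$ along any sequence of parameters with $\gamma\log M\to0$. Along such a sequence, $v^k\to\infty$. If $S$ and $S'$ are disjoint, then $\rho=0$. Otherwise $\rho=v^{j-k}$, where $j$ is the number of conditions they share. Also $\mathbb E\rho=\gamma$, because each point lies in $S$ with probability $\gamma$. We split $\mathbb EM^{2\rho/(1+\rho)}$ into three ranges.

*The range $\rho=1$.* It contributes $M/M_k$. This is at most $2$, since for $k\le p/2$ each term in the sum defining $M$ is at least twice the previous one.

*The range $\rho\log M\le1$.* Here $M^{2\rho}\le1+e^2\rho\log M$, so the contribution is at most $1+e^2\gamma\log M=1+o(1)$.

*The range $1/\log M<\rho<1$.* Here $1\le j\le k-1$, so we may assume $k\ge2$. Put $z=pv/k\ge v$, so that $M\le(ez)^k$. Passing to subsequences, we consider two cases.

Suppose first that $z\ge k^8$; then $z\to\infty$. The probability of sharing $j$ conditions is at most $\binom kjz^{-j}$. The function $j\mapsto2/(v^{k-j}+1)$ is convex on $[0,k]$, so
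$$\frac{2\rho}{1+\rho}\le2\gamma+\frac{2j}{(k-1)(v+1)}\le2\gamma+\frac{3j}{4k},$$
where the last step holds once $v^k\ge512$. The contribution is at most
$$M^{2\gamma}\sum_{j\ge1}\binom kjz^{-j}(ez)^{3j/4}\le M^{2\gamma}\big((1+ez^{-1/4})^k-1\big)=o(1).$$

Suppose next that $z<k^8$. Then $k\to\infty$, and eventually $\log M\le k^2$. In our range this forces $i:=k-j\le2\log_2k$. At most $(kpv)^i\le k^{10i}$ subgroups differ from $S$ in $i$ conditions. Since $\rho\le1/2$, each contributes at most $M^{2/3}/M_k\le2\cdot2^{-k/3}$. The total is $k^{O(\log k)}2^{-k/3}=o(1)$. ∎

## 5 Sample Complexity for Common Distances

We return to the setting of Section 1.1. Recall that the MSD of two distributions on $\{0,1\}^d$ is the largest difference between the probabilities they give to a conjunction. For MMD, fix a measurable kernel with values in $[0,1]$ under which some two point masses are at positive distance.

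**Theorem 5.1.** *For $\gamma\le1/4$, $K\ge2$, $d\ge1$ and $\varepsilon$ below a constant, $\gamma N_\Delta$ has the order given in Table 1. The constants depend on the kernel for MMD and on $d$ for $W_1$, and are otherwise absolute.*

Thus auditing all intersections multiplies the cost of MMD by $p$. For TV and $W_1$, it multiplies the term that dominates in high dimension by only $p^{1/3}$. For MSD the cost is additive, so intersections cost only a constant factor beyond $1/\gamma$ as long as $p\le d$. This supports the proposal in [16] to use MSD inside MSDD.

*Proof.* By Theorem 3.1, we must determine $n_\Delta(\varepsilon,e^{-\ell})$. By Lemma 3.2(a), we may assume $\ell\ge3$. The lower bound in (1) requires both errors to be small, so we prove the lower bounds directly. If a rule rejects with probability at most $e^{-\ell}$ under a law $\mathbb P_0$ and at least $1/2$ under $\mathbb P_1$, then Cauchy–Schwarz gives
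$$\log\big(1+\chi^2(\mathbb P_1\|\mathbb P_0)\big)\ge\ell-\log4\ge\ell/2.\tag{8}$$

**Two points.** Let $P,Q$ be Bernoulli$((1\pm\eta)/2)$ distributions on two fixed points, and compare them with the case $\eta=0$. For $n$ samples, $1+\chi^2=e^{2n\eta^2}$. Taking $\eta\asymp\varepsilon$ gives $n\gtrsim\ell/\varepsilon^2$ in all four rows.

**MMD.** With $n$ draws on each side, the empirical MMD is within $4/\sqrt n+t$ of the true value, except with probability $2e^{-nt^2/4}$ [9, Theorem 7]. This gives the matching upper bound.

**MSD.** The upper bound follows from Hoeffding's inequality and a union bound over the $3^d$ conjunctions, as in [16].

For the lower bound, let $d\ge2$. Regard the first $d-1$ features as attributes and the last as an outcome. Suppose that two distributions share the law of the attributes and have $\mathrm{MSDD}_{\rm TV}\ge4\varepsilon$ at $\gamma=1/4$. Then their MSD is at least $\varepsilon$, so a test for MSD is an audit for these pairs. Theorem 3.1 and the two-point bound give $n\gtrsim d/\varepsilon^2$.

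**Total Variation.** The upper bound is (1). For the lower bound, we use the instances of [19] and [6]. By the two-point bound, we may assume that $K$ and the number of samples exceed large constants.

Given a test with $n_0$ samples, put $n=500n_0$. Apply the rule of Lemma 3.2(b) to independent counts $\mathrm{Poi}(n\tilde P_i)$ and $\mathrm{Poi}(n\tilde Q_i)$, $i\in[K]$, with random weights chosen independently for each $i$. With probability $\theta$, the point $i$ is *heavy*, with weights $(1/n,1/n)$. Otherwise it is *light*. A light point has weights $(b,b)$ under $\mathbb P_0$, and $(b+b\eta\sigma_i,\,b-b\eta\sigma_i)$ under $\mathbb P_1$, where $\sigma_i$ is a uniform sign. We use
$$(\theta,b,\eta)=(0,\,1/K,\,8\varepsilon)\qquad\text{or, if }n\le K/2,\qquad(\theta,b,\eta)=(n/K,\,8\varepsilon/K,\,1).$$

Under $\mathbb P_0$, the rule rejects with probability at most $e^{-\ell}$. Under $\mathbb P_1$, Chebyshev's inequality shows that, with probability at least $0.9$, both total weights lie in $[1/2,2]$ and each sign occurs on at least $K/8$ light points.

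On this event, suppose that $\tilde P$ has the smaller total weight; the other case is symmetric. After normalization, the light points with $\sigma_i=1$ witness a TV distance of at least $(K/8)(2b\eta)/2=\varepsilon$. So the rule rejects under $\mathbb P_1$ with probability at least $0.9(2/3-1/20)>1/2$, and (8) applies.

For the first choice, $1+\chi^2=\cosh^K(2n\eta^2/K)\le e^{2n^2\eta^4/K}$. Hence $n\gtrsim\sqrt{K\ell}/\varepsilon^2$. If $n>K/2$, this also gives $n^3\gtrsim K^2\ell/\varepsilon^4$.

If $n\le K/2$, use the second choice and put $\lambda=nb\le1$. For a light point, the two laws of the counts $(x,x')$ agree when $x+x'\le1$. Elsewhere, both are at most $(2\lambda)^{x+x'}/(x!\,x'!)$. The heavy case contributes probability $\theta e^{-2}/(x!\,x'!)$ under both hypotheses. The $\chi^2$ divergence for one point is therefore at most
$$\frac{e^2}\theta\sum_{t\ge2}\frac{(8\lambda^2)^t}{t!}=O(\lambda^4/\theta).$$
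By (8), $\ell\lesssim K\lambda^4/\theta\asymp n^3\varepsilon^4/K^2$, as required.

**Wasserstein-1.** On a grid of spacing $h$, we have $W_1\ge h\cdot\mathrm{TV}$. Take $h$ to be a large constant times $\varepsilon$. The TV lower bound with $K\asymp\varepsilon^{-d}$ gives $n\gtrsim U:=\ell^{1/3}\varepsilon^{-2d/3}$. We already have $n\gtrsim V:=\ell\varepsilon^{-2}$.

For the upper bound, we test at every dyadic scale, following [7]. Let $P_j,Q_j$ be the induced distributions on the dyadic cubes of side $2^{-j}$. By [20, Proposition 1],
$$W_1(P,Q)\le C_d\Big(2^{-J}+\sum_{j=1}^J2^{-j}\,\mathrm{TV}(P_j,Q_j)\Big).$$
Choose $2^J\asymp1/\varepsilon$ with $C_d2^{-J}\le\varepsilon/2$, and weights $\omega_j\asymp2^{-\min(j,J-j)/8}$ with sum at most one. If $W_1\ge\varepsilon$, then $\mathrm{TV}(P_j,Q_j)\ge\varepsilon_j:=c_d\varepsilon2^j\omega_j$ for some $j$, where $c_d>0$ is a small constant.

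Test each scale at distance $\varepsilon_j$ and level $\omega_je^{-\ell}$, using the same sample. Since $\ell+\log(1/\omega_j)\le\ell/\omega_j$, the bound (1) shows that scale $j$ needs at most a constant times
$$\omega_j^{-3}\Big(\ell^{1/3}\varepsilon^{-4/3}2^{j(2d-4)/3}+\ell^{1/2}\varepsilon^{-2}2^{j(d-4)/2}+\ell\varepsilon^{-2}2^{-2j}\Big)$$
samples. At $j=0$, the three terms in parentheses are at most $V$. At $j=J$, they have orders $U$, $\varepsilon^{1/2}U^{3/4}V^{1/4}$ and $\ell$.

Each nonzero coefficient of $j$ in the exponents has absolute value at least $1/2>3/8$. So the corresponding term, even after multiplication by $\omega_j^{-3}$, is at most a constant times its larger endpoint value.

A coefficient vanishes only for the first term at $d=2$ and the second at $d=4$. These terms are at most $\varepsilon^{1/2}(U+V)$, while $\omega_j^{-3}=O(\varepsilon^{-3/16})$. Hence $O(U+V)$ samples suffice. ∎

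## 6 Conclusion

For every distance, the worst-case sample complexity of detecting MSDD is that of one two-sample test at the Bonferroni level, divided by the minimum subgroup mass. For independent uniform attributes, small subgroups and a known pooled population, the comparison holds with no loss in sample size. Beyond constant factors, savings in data must therefore come from a better two-sample test or from assumptions on the population.

These results concern samples and not running time, and their null hypothesis is exact equality. We do not know whether a similar equivalence holds for *estimating* MSDD under common distances, or whether Theorem 4.1 survives when the pooled population is unknown.
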